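\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\title{{\Large\bf On the Stable Sets of Flow Games with Public Arcs\\ and of Packing Games on Ideal Clutters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Public arcs can make the core of a flow game empty.
We prove that a von Neumann--Morgenstern stable set exists nevertheless, in every flow game with public arcs in which capacities are one and each player owns one arc.
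We determine all stable sets that are integral polytopes, and we construct one in polynomial time.
Every allocation in the optimal approximate core, and hence in the nucleon, is an average of allocations from these stable sets.
The existence theorem extends to unweighted packing games on ideal clutters, and it characterizes them: a clutter is ideal if and only if all its packing games, with parallel copies and public elements allowed, have a stable set that is an integral polytope.
The theorem does not extend to circulations with profits, as we show by a permutation game with no stable set.
\end{abstract}

\section{Introduction}

In a flow game, the arcs of a network belong to players, and a coalition earns the value of the largest flow it can send from the source to the sink.
Kalai and Zemel \cite{KZ82a,KZ82b} showed that when all arcs are privately owned, paying the owners of a minimum cut gives an allocation in the core.
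The situation changes when some arcs are public, that is, open to every coalition without charge.
Disjoint coalitions may then count on the same public capacity, and their claims may add up to more than the network can deliver.
For unit capacities and one arc per player, Reijnierse et al.\ \cite{RMPT96} proved that the core is non-empty exactly when some minimum cut avoids the public arcs.
This raises the question of what a stable outcome should be in all the other networks.

Recent work answers this question by making the objections of coalitions as small as possible.
Liu et al.\ \cite{LXLF24} described the optimal multiplicative approximate core and gave a polynomial-time algorithm for the nucleon.
Lu et al.\ \cite{LXF26} did the same for the least core and the nucleolus, removing the assumption of a non-empty core made by Potters et al.\ \cite{PRB06}.
The remaining objections can be large, however: with $n$ players, it may be impossible to guarantee every coalition more than $1/n$ of its worth.

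The original solution concept of von Neumann and Morgenstern \cite{vNM44} involves no approximation and does not require a non-empty core.
A \emph{stable set} is a set of allocations that do not dominate one another and that together dominate every other allocation.
The main difficulty with this concept is existence.
Lucas \cite{Luca69} found a game with no stable set.
Its totally balanced cover has none either \cite{SS69}, and by \cite{KZ82a} this cover is a flow game in which players own several arcs.
Existence is known for special classes, among them simple games \cite{vNM44}, glove markets \cite{Shap59}, convex games \cite{Shap71} and assignment games \cite{NR13}.
For other combinatorial optimization games, research has concentrated on when the core itself is a stable set \cite{BO06,FFLS10,SS09,SF07}.
The closest result to ours is due to Sun and Fang \cite{SF07}: in a unit-capacity flow game without public arcs, the core is stable if every arc lies in a minimum cut.
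Applying this to the arcs of an acyclic maximum flow readily gives a stable set when there are no public arcs.
With public arcs this approach breaks down, since the core can be empty even when every player is needed for the maximum flow.

In this paper, we prove that every flow game with public arcs, unit capacities and one arc per player has a stable set.
Let $k$ be the maximum flow value.
Disregard the capacities of the public arcs, and choose a minimal coalition $F$ that can then send $k$ units of flow.
The convex hull of the minimum private cuts in the subnetwork of $F$ is a stable set of the original game, and every stable set that is an integral polytope arises in this way (Theorem \ref{thm:flow}).
This polytope is the core of the auxiliary game of Liu et al.\ \cite{LXLF24}, taken on the subnetwork.
Each such stable set pays nothing outside $F$, but a uniform lottery over a few of them yields any allocation of the optimal approximate core in expectation (Theorem \ref{thm:approx}).

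The existence proof uses only one property of networks, namely that their paths form an ideal clutter.
It therefore also applies to packing games \cite{DIN99} for arborescences, cuts, dijoins, $T$-joins and undirected two-commodity paths, with or without public elements.
Conversely, ideal clutters are the only ones whose packing games always have such stable sets (Theorem \ref{thm:ideal}).
It matters that all members of the clutter have the same worth.
We construct a unit-capacity circulation game with profits $0$ and $1$ that has no stable set (Theorem \ref{thm:profit}).
This is a permutation game \cite{TPPR84}, so the existence theorem for assignment games \cite{NR13} does not extend to that larger class.

Section \ref{sec:prelim} gives the definitions and places flow games in the class of ideal games.
Section \ref{sec:ideal} constructs and classifies stable sets of ideal games.
Section \ref{sec:limits} treats non-ideal clutters and circulations with profits.
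Section \ref{sec:main} collects the main theorems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cooperative game theory}

A \emph{game} is a pair $\Gamma=(N,\gamma)$, where $N$ is a finite set of players and $\gamma:2^N\to\mathbb{R}_{\geq 0}$ satisfies $\gamma(\emptyset)=0$.
For $\bx\in\mathbb{R}^N$ and $S\subseteq N$, write $x(S)=\sum_{e\in S}x(e)$, and let $\bx_S$ be the vector that agrees with $\bx$ on $S$ and is zero elsewhere.
The incidence vector of $S$ is $\one_S$.
As in \cite{LXLF24}, an \emph{allocation} is a vector $\bx\in\mathbb{R}^N_{\geq 0}$ with $x(N)=\gamma(N)$.
An \emph{imputation} is an allocation with $x(e)\geq\gamma(\{e\})$ for all $e\in N$.

The \emph{$\epsilon$-approximate core} $\mathcal{C}_\epsilon(\Gamma)$ consists of the allocations with $x(S)\geq(1+\epsilon)\gamma(S)$ for all $S\subseteq N$.
The \emph{core} is $\mathcal{C}_0(\Gamma)$.
The \emph{optimal approximate core} is $\mathcal{C}_{\epsilon^*}(\Gamma)$, where $\epsilon^*$ is the largest $\epsilon\leq 0$ for which this set is non-empty.
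The \emph{nucleon} \cite{FKFH98} consists of the allocations that lexicographically maximize the sorted list of ratios $x(S)/\gamma(S)$ with $\gamma(S)>0$.
We use only that it is contained in $\mathcal{C}_{\epsilon^*}(\Gamma)$.

An allocation $\by$ \emph{dominates} an allocation $\bx$ \emph{via} a non-empty coalition $S$ if $y(S)\leq\gamma(S)$ and $y(e)>x(e)$ for every $e\in S$.
A set $\cV$ of allocations is \emph{internally stable} if no allocation in $\cV$ dominates another.
It is \emph{externally stable} if every allocation outside $\cV$ is dominated by one in $\cV$.
A \emph{stable set} has both properties.
Stable sets are often defined with imputations in place of allocations, and our existence theorem also holds for that definition whenever imputations exist (Lemma \ref{lem:imputation}).

The \emph{support} of $\cV$ is the set of players who receive a positive payoff in some allocation of $\cV$.
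We call a stable set \emph{integral} if it is the convex hull of finitely many integer vectors.
We call it \emph{core-like} if $x(S)\geq\gamma(S)$ for every $\bx\in\cV$ and every subset $S$ of its support.

\subsection{Flow game}

Let $D=(V,E;s,t)$ be a directed network with source $s$, sink $t$ and all capacities equal to one.
The arcs are divided into a set $N$ of \emph{private arcs}, which are the players, and a set $M$ of \emph{public arcs}.
Arcs may be parallel, so public links of any integer capacity can be represented.
For $S\subseteq N$, let $D_S$ be the subnetwork with arc set $S\cup M$.
In the \emph{flow game} $\Gamma_D=(N,\gamma)$, the worth $\gamma(S)$ is the maximum flow value of $D_S$.
The following assumption is in force throughout, and it says that $\gamma(\emptyset)=0<\gamma(N)$.

\begin{assumption}\label{assumption}
  The network $D$ has an $s$-$t$ path, and no $s$-$t$ path consists of public arcs only.
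\end{assumption}

Paths are \emph{disjoint on $N$} if no two of them share a private arc.
A \emph{private cut} of $D_S$ is a subset of $S$ that meets all $s$-$t$ paths of $D_S$.
Following \cite{LXLF24}, we write $\sigma_E=\gamma(N)$, and we write $\sigma_N$ for the maximum number of $s$-$t$ paths of $D$ that are disjoint on $N$.
Thus $1\leq\sigma_E\leq\sigma_N$.
We need two known results.
The first is the max-flow min-cut theorem with infinite capacities on $M$.

\begin{lemma}[see Schrijver \cite{Schr03}]\label{lem:menger}
  For $S\subseteq N$, the minimum size of a private cut of $D_S$ equals the maximum number of $s$-$t$ paths of $D_S$ that are disjoint on $N$.
\end{lemma}

\begin{lemma}[Liu et al.\ \cite{LXLF24}]\label{lem:approx}
  The set $\frac{\sigma_N}{\sigma_E}\mathcal{C}_{\epsilon^*}(\Gamma_D)$ is the convex hull of the incidence vectors of the minimum private cuts of $D$.
\end{lemma}

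\subsection{Clutter game}

A \emph{clutter} $\sH$ on $N$ is a family of non-empty subsets of $N$, called \emph{members}, none of which contains another.
For $F\subseteq N$, let $\sH[F]$ consist of the members contained in $F$.
A \emph{transversal} of $\sH[F]$ is a subset of $F$ that meets every member of $\sH[F]$, and $\tau(F)$ is the minimum size of a transversal.
Define
\begin{align*}
  \cB(F)&=\{\bx\in\mathbb{R}^N_{\geq 0}:\ \bx=\bx_F,\ x(P)\geq 1\ \text{for all }P\in\sH[F]\},\\
  \tau^*(F)&=\min\{x(F):\bx\in\cB(F)\},\\
  \cQ(F)&=\{\bx\in\cB(F):x(F)=\tau^*(F)\}.
\end{align*}
If $\bx\in\cB(F)$ and $S\subseteq F$, then $\bx_S\in\cB(S)$.

The clutter is \emph{ideal} if all vertices of $\cB(N)$ are integral.
Equivalently, every vector in $\cB(N)$ is coordinatewise at least some convex combination of incidence vectors of transversals of $\sH$.
Ideal clutters include the $s$-$t$ paths, $s$-$t$ cuts, rooted arborescences, dicuts and dijoins of a digraph, and the $T$-joins, $T$-cuts and two-commodity paths of an undirected graph, taking minimal sets in each case \cite{Corn01,Schr03}.

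\begin{lemma}\label{lem:face}
  If $\sH$ is ideal and $F\subseteq N$, then $\tau^*(F)=\tau(F)$, and $\cQ(F)$ is the convex hull of the incidence vectors of the minimum transversals of $\sH[F]$.
\end{lemma}
\begin{proof}
  Let $\bx\in\cB(F)$.
  Since $\bx+\one_{N\setminus F}\in\cB(N)$, we have $\bx\geq\sum_T\lambda_T\one_{T\cap F}$ for some transversals $T$ of $\sH$ and positive coefficients $\lambda_T$ with sum one.
  Each $T\cap F$ is a transversal of $\sH[F]$, so $x(F)\geq\tau(F)$.
  Equality holds only if $\bx$ equals this combination and every $T\cap F$ is a minimum transversal.
  Conversely, the incidence vector of each transversal of $\sH[F]$ lies in $\cB(F)$.
\end{proof}

We call $(N,\gamma)$ a \emph{clutter game on $\sH$} if
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
  \item\label{G1} $\gamma(P)=1$ for every $P\in\sH$;
  \item\label{G2} $\gamma(S)\leq\tau^*(S)$ for every $S\subseteq N$;
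  \item\label{G3} $\gamma(N)$ is a positive integer.
\end{enumerate}
If $\sH$ is ideal, we speak of an \emph{ideal game}.
The inequality in \ref{G2} leaves room for arbitrary congestion on public resources.
We assume neither superadditivity nor a non-empty core.

\begin{lemma}\label{lem:flow.ideal}
  Let $\sH_D$ consist of the minimal sets of the form $N\cap P$, where $P$ is an $s$-$t$ path of $D$.
  Then $\Gamma_D$ is an ideal game on $\sH_D$, and the transversals of $\sH_D[F]$ are the private cuts of $D_F$.
\end{lemma}
\begin{proof}
  The statement about transversals follows from the definitions.
  A maximum flow of $D_S$ provides $\gamma(S)$ disjoint members of $\sH_D[S]$, which gives \ref{G2}.
  A member $P$ satisfies $1\leq\gamma(P)\leq\tau^*(P)=1$, and \ref{G3} follows from Assumption \ref{assumption}.

  For idealness we recall the usual threshold argument.
  Given $\bx\in\cB(N)$, let $\phi(v)$ be the distance from $s$ to $v$ when private arcs have length $\bx$ and public arcs have length zero.
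  Then $\phi(t)\geq 1$.
  For $\theta\in[0,1)$, the arcs $(u,v)$ with $\phi(u)\leq\theta<\phi(v)$ form a private cut.
  If $\theta$ is uniformly distributed, this cut contains $e\in N$ with probability at most $x(e)$.
\end{proof}

Public resources can be introduced into any clutter $\sK$ on a finite set $U$.
Take $w(e)$ copies of each $e\in U$, where $w(e)$ is a non-negative integer.
A \emph{copy of a member} $P\in\sK$ consists of one copy of each element of $P$, and we assume that some member has a copy.
Choose a set $N$ of copies of elements that meets every copy of every member, and call the other copies public.
For $S\subseteq N$, let $\gamma(S)$ be the maximum number of pairwise disjoint copies of members that use only $S$ and public copies.
We call $(N,\gamma)$ a \emph{packing game of $\sK$}.
As in Lemma \ref{lem:flow.ideal}, it is a clutter game on the clutter $\sH$ of minimal sets $N\cap P$, where $P$ ranges over copies of members.

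\begin{lemma}\label{lem:packing.ideal}
  Every packing game of an ideal clutter $\sK$ is an ideal game.
\end{lemma}
\begin{proof}
  Let $\bx\in\cB(N)$, and extend it by zero to the public copies.
  For $e\in U$, let $\bar{x}(e)$ be the least value of $\bx$ on a copy of $e$, or $1$ if $e$ has no copy.
  Then $\bar{x}(P)\geq 1$ for all $P\in\sK$.
  Hence $\bar{\bx}\geq\sum_T\lambda_T\one_T$ for some transversals $T$ of $\sK$ and positive coefficients with sum one.
  No element of such a $T$ has a public copy.
  The set $T'$ of all copies of elements of $T$ is therefore a transversal of $\sH$, and $\bx\geq\sum_T\lambda_T\one_{T'}$.
\end{proof}

\section{The stable sets of ideal games}
\label{sec:ideal}

Throughout this section, $\Gamma=(N,\gamma)$ is a clutter game on $\sH$, and $k=\gamma(N)$.
We first show that domination depends only on $\sH$.
In a flow game, the capacities of the public links therefore affect the stable sets only through the number $k$.

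\begin{lemma}\label{lem:domination}
  If $\by$ dominates $\bx$, then it does so via a member of $\sH$.
  In particular, if $\by=\by_F$ and $\bx_F\in\cB(F)$, then $\by$ does not dominate $\bx$.
\end{lemma}
\begin{proof}
  Let $\by$ dominate $\bx$ via $S$.
  Then $\by$ is positive on $S$ and $0<y(S)\leq\gamma(S)\leq\tau^*(S)$, so $\sH[S]$ is non-empty.
  Choose $P\in\sH[S]$ minimizing $\mu=y(P)$.
  Since $\by_S/\mu\in\cB(S)$, we have $y(S)\geq\mu\tau^*(S)\geq\mu\,y(S)$.
  Thus $y(P)\leq 1=\gamma(P)$, and $\by$ dominates $\bx$ via $P$.

  If $\by=\by_F$, this member lies in $F$.
  It satisfies $x(P)<y(P)\leq 1$, so $\bx_F\notin\cB(F)$.
\end{proof}

The next lemma is the key step.
Dominating an allocation by extending a division of the worth of a violated coalition is a standard method for proving core stability; see Kikuta and Shapley \cite{KS86} and Shellshear and Sudh\"olter \cite{SS09}.
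The extension need not be possible for every violated member.
We show that idealness makes it possible for the first one met along a suitable segment.

\begin{lemma}\label{lem:extension}
  Let $\sH$ be ideal, and suppose that every player of $F$ lies in a minimum transversal of $\sH[F]$.
  Let $\bx\in\mathbb{R}^N_{\geq 0}$ satisfy $x(F)\leq\tau(F)$ and $\bx_F\notin\cQ(F)$.
  Then there are $P\in\sH[F]$ and $\by\in\cQ(F)$ such that $y(P)=1$ and $y(e)>x(e)$ for all $e\in P$.
\end{lemma}
\begin{proof}
  By averaging minimum transversals, we obtain $\by^0\in\cQ(F)$ that is positive on $F$.
  The assumptions on $\bx$ imply $\bx_F\notin\cB(F)$.
  Let $\lambda$ be the largest number in $[0,1]$ such that
  \begin{equation}\label{eq:segment}
    \bz=(1-\lambda)\by^0+\lambda\bx_F\in\cB(F).
  \end{equation}
  Then $\lambda<1$, so $\bz$ is positive on $F$.
  By the maximality of $\lambda$, some $P\in\sH[F]$ has $z(P)=1$ and $x(P)<y^0(P)$.
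  It follows that $x(P)<1$.

  Since $z(F)\leq\tau(F)$, we have $\bz\in\cQ(F)$.
  By Lemma \ref{lem:face}, $\bz$ is a convex combination, with positive coefficients, of incidence vectors of minimum transversals.
  Each of these transversals meets $P$, and $z(P)=1$ forces each to meet $P$ exactly once.
  Every $e\in P$ lies in one of them, because $z(e)>0$.
  Thus for every $e\in P$ there is a minimum transversal $T_e$ of $\sH[F]$ with $T_e\cap P=\{e\}$.

  Put $\delta=(1-x(P))/\lvert P\rvert>0$ and
  \begin{equation}\label{eq:dominator}
    \by=\sum_{e\in P}\big(x(e)+\delta\big)\one_{T_e}.
  \end{equation}
  The coefficients are positive and sum to one, so $\by\in\cQ(F)$.
  Moreover, $y(e)=x(e)+\delta$ for $e\in P$, and hence $y(P)=1$.
\end{proof}

Call a coalition $F$ \emph{basic} if it is inclusionwise minimal subject to $\tau(F)\geq k$.
Basic coalitions exist, since $\tau(N)\geq\tau^*(N)\geq k$.

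\begin{lemma}\label{lem:existence}
  If $\Gamma$ is an ideal game and $F$ is basic, then $\tau(F)=k$, and $\cQ(F)$ is an integral stable set of $\Gamma$ with support $F$.
\end{lemma}
\begin{proof}
  As $k\geq 1$, the set $F$ is non-empty.
  Let $e\in F$.
  Since $k$ is an integer, minimality gives a transversal of $\sH[F\setminus\{e\}]$ of size at most $k-1$.
  Adding $e$ gives a transversal of $\sH[F]$ of size at most $k$.
  Hence $\tau(F)=k$, and every player of $F$ lies in a minimum transversal.
  By Lemma \ref{lem:face}, $\cQ(F)$ is an integral polytope of allocations with support $F$.

  It is internally stable by Lemma \ref{lem:domination}.
  Now let $\bx$ be an allocation outside $\cQ(F)$.
  Then $x(F)\leq k$.
  Also $\bx_F\notin\cQ(F)$, since otherwise $x(F)=k$ and $\bx=\bx_F$.
  Lemma \ref{lem:extension} and \ref{G1} give an allocation in $\cQ(F)$ that dominates $\bx$.
\end{proof}

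For $k=1$, the basic coalitions are the members of $\sH$, and $\cQ(F)$ consists of all divisions of one unit within $F$.
This is the classical stable set associated with a minimal winning coalition of a simple game.

\begin{lemma}\label{lem:imputation}
  If an ideal game has an imputation, then it has a basic coalition $F$ such that $\cQ(F)$ consists of imputations.
  This set is also stable when only imputations are considered.
\end{lemma}
\begin{proof}
  Let $N_1=\{e\in N:\{e\}\in\sH\}$.
  By \ref{G1} and \ref{G2}, $\gamma(\{e\})$ is one for $e\in N_1$ and zero otherwise.
  So $\tau(N_1)=\lvert N_1\rvert\leq k$.
  Choose $F$ minimal subject to $F\supseteq N_1$ and $\tau(F)\geq k$.
  Deleting one player lowers $\tau$ by at most one, so $\tau(F)=k$.
  Every transversal of $\sH[F]$ contains $N_1$, so deleting a player of $N_1$ also lowers $\tau$.
  Hence $F$ is basic, and each allocation in $\cQ(F)$ pays one to every player of $N_1$.
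  A stable set remains stable relative to any set of allocations that contains it.
\end{proof}

We next show that there are no other integral stable sets.
The first step does not use idealness.

\begin{lemma}\label{lem:shape}
  Let $\cV$ be a stable set of a clutter game, with support $F$.
  If $\cV$ is integral, then it is core-like.
  If $\cV$ is core-like, then $\tau^*(F)=k$ and $\cV=\cQ(F)$.
\end{lemma}
\begin{proof}
  The set $\cV$ is core-like if and only if $\cV\subseteq\cB(F)$.
  Indeed, one direction follows from \ref{G1}.
  For the other, $\bx\in\cB(F)$ and $S\subseteq F$ give $x(S)\geq\tau^*(S)\geq\gamma(S)$.

  Suppose that $\cV$ is integral and not contained in $\cB(F)$.
  Then there are an integer vector $\bx\in\cV$ and a member $P\in\sH[F]$ with $x(P)=0$.
  By convexity, some $\bz\in\cV$ is positive on $F$.
  For small $\delta>0$, the allocation $(1-\delta)\bx+\delta\bz\in\cV$ dominates $\bx$ via $P$, a contradiction.

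  Now let $\cV\subseteq\cB(F)$.
  A stable set is non-empty, so $\tau^*(F)\leq k$.
  By Lemma \ref{lem:domination} and external stability, $\cV$ contains every allocation $\bx$ with $\bx_F\in\cB(F)$.
  If $\tau^*(F)<k$, then $F\neq N$ by \ref{G2}.
  Take a vector in $\cQ(F)$ and give the remaining amount $k-\tau^*(F)$ to a player outside $F$.
  The resulting allocation lies in $\cV$, which contradicts the definition of $F$.
  Hence $\tau^*(F)=k$, and the two inclusions give $\cV=\cQ(F)$.
\end{proof}

\begin{lemma}\label{lem:classification}
  In an ideal game, a stable set is integral if and only if it is core-like.
  The map $F\mapsto\cQ(F)$ is a bijection from the basic coalitions onto these stable sets.
\end{lemma}
\begin{proof}
  Let $\cV$ be a core-like stable set with support $F$.
  By Lemmas \ref{lem:face} and \ref{lem:shape}, $\cV=\cQ(F)$ is integral and $\tau(F)=k$.
  Since the support is $F$, every $e\in F$ lies in a minimum transversal $T$ of $\sH[F]$.
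  Then $T\setminus\{e\}$ is a transversal of $\sH[F\setminus\{e\}]$ of size $k-1$.
  As $\tau$ is monotone, $F$ is basic.
  The remaining claims follow from Lemmas \ref{lem:existence} and \ref{lem:shape}, and the map is injective because $F$ is the support of $\cQ(F)$.
\end{proof}

All steps of the construction are algorithmic.

\begin{lemma}\label{lem:algorithm}
  Let $\Gamma$ be an ideal game with $k$ given.
  Suppose that a member of minimum weight can be found in polynomial time for all non-negative rational weights.
  Then in polynomial time one can find a basic coalition $F$, optimize over $\cQ(F)$, and, for any rational allocation $\bx$, either confirm that $\bx\in\cQ(F)$ or find an allocation in $\cQ(F)$ that dominates it.
\end{lemma}
\begin{proof}
  A non-negative vector $\bx$ violates a member of $\sH[F]$ exactly when some member of $\sH$ has weight less than one under $\bx_F+\one_{N\setminus F}$.
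  So we can separate over $\cB(F)$.
  By the equivalence of separation and optimization for rational polyhedra \cite{GLS88}, we can compute $\tau(F)=\tau^*(F)$ and find optimal vertices of $\cQ(F)$ and of its faces.
  To find a basic coalition, start with $F=N$ and delete players as long as $\tau(F)\geq k$ is preserved.

  Given $\bx\notin\cQ(F)$, follow the proof of Lemma \ref{lem:extension}.
  Obtain $\by^0$ by maximizing each coordinate in $F$ over $\cQ(F)$ and averaging the maximizers.
  The number $\lambda$ in \eqref{eq:segment} is the optimum of a linear program in one variable with the same separation routine.
  For $P$, take a member of $\sH[F]$ that minimizes $z(P)$ and, subject to this, minimizes $x(P)$.
  It is found with weights $\bz+\eta\bx$ on $F$ and large weights elsewhere, for a small $\eta>0$ of polynomial encoding length.
  Finally, obtain $T_e$ by maximizing $y(e)$ over the face $\{\by\in\cQ(F):y(P)=1\}$, and return \eqref{eq:dominator}.
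\end{proof}

\section{The limits of the construction}
\label{sec:limits}

In this section, we examine two assumptions of Section \ref{sec:ideal}: the clutter is ideal, and all its members have the same worth.

\subsection{Non-ideal clutters}

\begin{lemma}\label{lem:nonideal}
  Every non-ideal clutter $\sK$ has a packing game with no core-like stable set.
\end{lemma}
\begin{proof}
  Let $\bx^*$ be a non-integral vertex of $\{\bx\in\mathbb{R}^U_{\geq 0}:x(P)\geq 1\text{ for all }P\in\sK\}$.
  Let $Z=\{e\in U:x^*(e)=0\}$, and let $P_1,\dots,P_k$ be the members with $x^*(P_i)=1$.
  Then $\bx^*$ is the unique solution of
  \begin{equation}\label{eq:vertex}
    x(P_i)=1\quad(i=1,\dots,k),\qquad x(e)=0\quad(e\in Z).
  \end{equation}
  In particular, every element outside $Z$ lies in some $P_i$, and no coordinate of $\bx^*$ exceeds one.

  Take $w(e)=\lvert\{i:e\in P_i\}\rvert$ copies of each element $e$.
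  Make the copies of elements of $Z$ public, and let $N$ consist of the others.
  No member lies inside $Z$, so this defines a packing game.
  The set of all copies can be partitioned into copies of $P_1,\dots,P_k$, and hence $\gamma(N)\geq k$.
  Let $\by^*$ pay $x^*(e)$ to each private copy of $e$.
  Then $\by^*$ is positive on $N$, belongs to $\cB(N)$ and has total $k$.
  Thus $\gamma(N)=\tau^*(N)=k$.

  Any $\by\in\cQ(N)$ pays exactly one to each part of every such partition.
  Exchanging two copies of the same element gives another such partition, so $\by$ pays these copies equally.
  By the uniqueness in \eqref{eq:vertex}, $\cQ(N)=\{\by^*\}$.

  Suppose that $\cV$ is a core-like stable set with support $F$.
  Lemma \ref{lem:shape} gives $k=\tau^*(F)\leq y^*(F)$, so $F=N$ and $\cV=\{\by^*\}$.
  Choose a player $e$ with $0<y^*(e)<1$.
  Since $y^*(N)$ is an integer, there is another player, and we transfer the payoff of $e$ to that player.
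  The allocation $\by^*$ could dominate the new allocation only via $\{e\}$.
  But $y^*(e)<1$ shows that $\{e\}$ is not a member, so Lemma \ref{lem:domination} rules this out.
  Hence $\cV$ is not externally stable.
\end{proof}

\subsection{Circulations with profits}

We define a digraph $G$ whose $120$ vertices are the players.
There are five symbols $a_1,a_2,a_3,p,q$, with indices read modulo $3$.
For each symbol $u$ there are twelve \emph{positive} players of type $u$ and twelve \emph{negative} players of type $\bar{u}$.
Every player of type $u$ is joined to every player of type $\bar{u}$ by arcs in both directions, called \emph{exchange arcs}.
The remaining arcs form six vertex-disjoint \emph{test cycles} $A_i$ and $B_i$ for $i=1,2,3$.
Their vertices have the following types in cyclic order:
\[
  A_i:\ \bar{a}_i,\ p,\ \bar{q},\ \bar{a}_{i+1},\ p,\ \bar{q};
  \qquad\qquad
  B_i:\ \bar{a}_i,\ p,\ \bar{q},\ a_{i+1},\ p,\ \bar{q}.
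\]
In the game $\Gamma_G$, the worth of $S$ is the largest number of negative players that can be covered by vertex-disjoint directed cycles inside $S$.
The grand coalition has worth $60$.
Single players have worth zero, so all allocations are imputations.

Let $n(C)$ be the number of negative players on a directed cycle $C$, and call $x(C)-n(C)$ the \emph{excess} of $C$ at $\bx$.
If $\by$ dominates $\bx$ via $S$, then $\gamma(S)>0$, and the excesses at $\by$ of an optimal family of cycles in $S$ have a non-positive sum.
Hence $\by$ dominates $\bx$ if and only if some cycle has non-positive excess at $\by$ and all its players strictly prefer $\by$.
Such a cycle has negative excess at $\bx$.

The following proof isolates three regions that dominate one another cyclically, which is the mechanism of Lucas \cite{Luca69}.

\begin{lemma}\label{lem:counterexample}
  The game $\Gamma_G$ has no stable set.
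\end{lemma}
\begin{proof}
  Suppose that $\cV$ is a stable set.
  Identify $\bz\in[0,1]^5$ with the allocation that pays $z_u$ to each player of type $u$ and $1-z_u$ to each player of type $\bar{u}$.
  Write $z_i$ for $z_{a_i}$.
  Give a player $v$ the weight $\omega(v)=z_u$ if it has type $u$, and $\omega(v)=-z_u$ if it has type $\bar{u}$.
  The excess of a cycle at $\bz$ is the sum of its weights.

  \emph{Step 1: if $z_p-z_q\geq\max_i z_i$, then $\bz\in\cV$.}
  Define a non-negative potential on the players, according to type, by
  \[
    \psi(a_i)=z_i,\qquad \psi(p)=\psi(q)=z_p,\qquad \psi(\bar{q})=z_p-z_q,\qquad \psi(\bar{a}_i)=\psi(\bar{p})=0.
  \]
  We claim that $\psi(v)\leq\psi(v')+\omega(v)$ for every arc $(v',v)$.
  If $v$ has type $a_i$ or $p$, this says $\psi(v')\geq 0$.
  If $v$ has type $q$, then $v'$ has type $\bar{q}$; if $v$ has type $\bar{p}$, then $v'$ has type $p$; and if $v$ has type $\bar{q}$, then $v'$ has type $p$ or $q$.
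  Equality holds in these three cases.
  If $v$ has type $\bar{a}_i$, then $v'$ has type $a_i$ or $\bar{q}$, and so $\psi(v')\geq z_i$.
  Summing along a cycle shows that its excess is non-negative.
  Thus $\bz$ is undominated and lies in $\cV$.

  \emph{Step 2: $\cV\subseteq[0,1]^5$.}
  Call the two ends of an exchange arc a pair.
  Every pair belongs to a partition of the players into $60$ pairs.
  An allocation that pays at least one to every pair therefore pays exactly one to every pair, and so belongs to $[0,1]^5$.
  Any other allocation $\bx$ has $x(e)+x(f)<1$ for some players $e$ of type $u$ and $f$ of type $\bar{u}$.
  Choose $\theta$ with $x(e)<\theta<1-x(f)$.
  If $u=a_i$, take $z_i=\theta$ and $z_p=1$; otherwise take $z_p=z_q=\theta$.
  Set the other coordinates to zero.
  Then $\bz\in\cV$ by Step 1, and $\bz$ dominates $\bx$ via $\{e,f\}$.
  So $\bx\notin\cV$.

  Within $[0,1]^5$, the two ends of an exchange arc cannot both gain, so only test cycles matter.
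  Thus $\bz'$ dominates $\bz$ if and only if $z'_p>z_p$, $z'_q<z_q$, and one of the following holds for some $i$:
  \begin{align}
    &z'_i<z_i,\qquad z'_{i+1}<z_{i+1},\qquad 2(z'_p-z'_q)\leq z'_i+z'_{i+1};\label{eq:A}\\
    &z'_i<z_i,\qquad z'_{i+1}>z_{i+1},\qquad 2(z'_p-z'_q)\leq z'_i-z'_{i+1}.\label{eq:B}
  \end{align}

  \emph{Step 3: if $\bz\in\cV$ satisfies $z_p<1$, $z_q>0$ and $z_i>\max\{0,2(z_p-z_q)\}$, then $z_j=0$ for both $j\neq i$.}
  Choose $z'_p\in(z_p,1]$ and $z'_q\in[0,z_q)$ with $0\leq 2(z'_p-z'_q)<z_i$.
  Put $z'_i=2(z'_p-z'_q)$, and $z'_j=0$ for $j\neq i$.
  All test cycles have non-negative excess at $\bz'$, so no point of $[0,1]^5$ dominates $\bz'$.
  By Step 2 and external stability, $\bz'\in\cV$.
  If $z_j>0$ for some $j\neq i$, then $\bz'$ dominates $\bz$ by \eqref{eq:A}, because any two indices are consecutive modulo $3$.
  This contradicts internal stability.

  Now let
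  \[
    R_i=\big\{\bz:\ \tfrac13\leq z_p<z_q\leq\tfrac23,\ \ 0<z_i\leq\tfrac23,\ \ z_{i+1}=z_{i+2}=0\big\},
  \]
  and for $\bz\in R_i$ let $I(\bz)$ be the interval $[z_p,z_q]$.

  \emph{Step 4: if $\bz'\in\cV$ dominates $\bz\in R_i$, then $\bz'\in R_{i+1}$.}
  Since $z_{i+1}$ and $z_{i+2}$ cannot decrease, \eqref{eq:B} holds with this index $i$.
  Hence $z'_{i+1}>0$ and $2(z'_p-z'_q)<z'_i<\frac23$.
  Together with $z'_p>\frac13$ and $z'_q<\frac23$, this gives $z'_p<1$ and $z'_q>0$.
  If $z'_i>0$, Step 3 would give $z'_{i+1}=0$.
  So $z'_i=0$, and \eqref{eq:B} yields $0<z'_{i+1}\leq 2(z'_q-z'_p)<\frac23$.
  Step 3 with index $i+1$ now gives $z'_{i+2}=0$, and therefore $\bz'\in R_{i+1}$.

  \emph{Step 5: the contradiction.}
  By \eqref{eq:B}, a point $\bz'\in R_{i+1}$ dominates $\bz\in R_i$ if and only if $I(\bz')$ lies in the interior of $I(\bz)$ and $z'_{i+1}$ is at most twice the length of $I(\bz')$.
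  By Step 4, whether a point $\bz\in R_i$ belongs to $\cV$ therefore depends only on $I(\bz)$.
  From now on, an interval means a closed subinterval of $[\frac13,\frac23]$ of positive length.
  Let $\mathscr{I}_i$ be the set of intervals $I(\bz)$ with $\bz\in\cV\cap R_i$.
  Since $z'_{i+1}$ can be taken arbitrarily small without changing membership in $\cV$, we obtain
  \begin{equation}\label{eq:cyclic}
    I\in\mathscr{I}_i\quad\Longleftrightarrow\quad\text{no interval of $\mathscr{I}_{i+1}$ lies in the interior of $I$.}
  \end{equation}
  By \eqref{eq:cyclic}, the three families cannot all be empty, so let $I\in\mathscr{I}_i$.
  Take an interval in the interior of $I$.
  It is not in $\mathscr{I}_{i+1}$, so its interior contains some $J\in\mathscr{I}_{i+2}$.
  Take an interval in the interior of $J$.
  It is not in $\mathscr{I}_{i+3}=\mathscr{I}_i$, so its interior contains some $K\in\mathscr{I}_{i+1}$.
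  But $K$ lies in the interior of $I$, contradicting \eqref{eq:cyclic}.
\end{proof}

\section{The stable sets of $\Gamma_D$ and of packing games}
\label{sec:main}

We can now state the main results.
The first holds whether or not the core is empty.

\begin{theorem}\label{thm:flow}
  Let $\Gamma_D=(N,\gamma)$ be a flow game with public arcs, unit capacities and one arc per player, satisfying Assumption \ref{assumption}.
  Then $\Gamma_D$ has a stable set.
  More precisely, the following hold.
  \begin{enumerate}[label=\emph{\roman*)}]
    \item Let $F\subseteq N$ be minimal such that $D_F$ has $\sigma_E$ $s$-$t$ paths disjoint on $N$.
    Then the convex hull $\cQ(F)$ of the incidence vectors of the minimum private cuts of $D_F$ is a stable set of $\Gamma_D$.
    \item These are exactly the integral stable sets of $\Gamma_D$, and exactly the core-like ones.
    If $\Gamma_D$ has an imputation, then one of them consists of imputations.
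    \item Such a coalition $F$ can be found in polynomial time.
    For any rational allocation, one can in polynomial time either confirm that it lies in $\cQ(F)$ or find an allocation in $\cQ(F)$ that dominates it.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Lemmas \ref{lem:menger} and \ref{lem:flow.ideal}, $\Gamma_D$ is an ideal game whose basic coalitions are the sets $F$ in i).
  Parts i) and ii) follow from Lemmas \ref{lem:face}, \ref{lem:existence}, \ref{lem:imputation} and \ref{lem:classification}.
  To find a member of $\sH_D$ of minimum weight, take the private arcs of a shortest $s$-$t$ path, with length zero on $M$.
  Then delete arcs from this set as long as the remaining ones, together with $M$, contain an $s$-$t$ path.
  Since $\sigma_E$ is a maximum flow value, Lemma \ref{lem:algorithm} gives iii).
\end{proof}

It is essential in Theorem \ref{thm:flow} that the paths may share public arcs.

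\begin{example*}
  Take public arcs $(s,u)$, $(u,v')$, $(v,w)$, $(w,t)$ and a private arc $(v,v')$.
  Add four paths of two private arcs each, with new middle vertices: $P_1$ from $u$ to $t$, $P_2$ from $s$ to $w$, $P_3$ from $s$ to $v$, and $P_4$ from $v'$ to $t$.
  Then $\sH_D=\{P_1,P_2,P_3,P_4\}$, $\sigma_E=3$ and $\sigma_N=4$, so the core is empty.
  All nine players are needed for a flow of value three.
  Hence no subgame has a core containing an allocation of $\Gamma_D$.
  The basic coalitions are the four unions of three of the $P_i$, although each has worth only two.
  In the corresponding stable set, each of the three chosen pairs divides one unit arbitrarily.
\end{example*}

In this example, the optimal approximate core pays $3/4$ to each pair, which is the average over the four integral stable sets.
Such a relation holds in every network.

\begin{theorem}\label{thm:approx}
  Let $\Gamma_D$ be as in Theorem \ref{thm:flow}.
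  \begin{enumerate}[label=\emph{\roman*)}]
    \item One can find in polynomial time basic coalitions $F_1,\dots,F_{\sigma_N}$, not necessarily distinct, such that
    \[
      \mathcal{C}_{\epsilon^*}(\Gamma_D)\subseteq\frac{1}{\sigma_N}\big(\cQ(F_1)+\dots+\cQ(F_{\sigma_N})\big).
    \]
    In particular, every allocation in the nucleon is the average of $\sigma_N$ allocations, each belonging to a stable set.
    \item If every player lies in a minimum private cut of $D$, then $\mathcal{C}_{\epsilon^*}(\Gamma_D)$ is externally stable.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $P_1,\dots,P_{\sigma_N}$ be the sets of private arcs of $\sigma_N$ $s$-$t$ paths disjoint on $N$, with indices read modulo $\sigma_N$.
  Put $S_j=P_j\cup\dots\cup P_{j+\sigma_E-1}$.
  Since $\tau(S_j)\geq\sigma_E$, greedy deletion finds a basic coalition $F_j\subseteq S_j$.

  Let $\bx\in\mathcal{C}_{\epsilon^*}(\Gamma_D)$ and $\by=\frac{\sigma_N}{\sigma_E}\bx$.
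  By Lemma \ref{lem:approx}, $\by\in\cQ(N)$.
  So $y(P_i)=1$ for all $i$, and $\by$ vanishes outside $\bigcup_i P_i$.
  As $\by_{F_j}\in\cB(F_j)$, we have $\sigma_E\leq y(F_j)\leq y(S_j)=\sigma_E$.
  Hence $\by_{S_j}=\by_{F_j}\in\cQ(F_j)$.
  Each $P_i$ lies in exactly $\sigma_E$ of the sets $S_j$, and therefore $\sum_j\by_{S_j}=\sigma_E\,\by=\sigma_N\,\bx$.
  This proves i).

  For ii), let $\bx$ be an allocation outside $\mathcal{C}_{\epsilon^*}(\Gamma_D)$.
  Then $\frac{\sigma_N}{\sigma_E}\bx$ has total $\tau(N)$ and lies outside $\cQ(N)$.
  Apply Lemma \ref{lem:extension} to this vector with $F=N$, obtaining $P$ and $\by$.
  The allocation $\frac{\sigma_E}{\sigma_N}\by$ belongs to $\mathcal{C}_{\epsilon^*}(\Gamma_D)$, exceeds $\bx$ on $P$, and pays $P$ at most one.
  It therefore dominates $\bx$.
\end{proof}

The next theorem identifies the clutters to which the existence of integral stable sets extends.
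It covers all the ideal clutters listed in Section \ref{sec:prelim}, including those for which the maximum integer packing can be smaller than the minimum transversal.

\begin{theorem}\label{thm:ideal}
  For a clutter $\sK$, the following are equivalent, where packing games may have parallel copies and public elements.
  \begin{enumerate}[label=\emph{\roman*)}]
    \item $\sK$ is ideal.
    \item Every packing game of $\sK$ has an integral stable set.
    \item Every packing game of $\sK$ has a core-like stable set.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Lemmas \ref{lem:packing.ideal} and \ref{lem:existence}, i) implies ii).
  By Lemma \ref{lem:shape}, ii) implies iii).
  By Lemma \ref{lem:nonideal}, iii) implies i).
\end{proof}

Finally, unit capacities and one arc per player do not suffice for existence once profits are attached to the arcs.

\begin{theorem}\label{thm:profit}
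  There is a unit-capacity network with $120$ private arcs, each of profit $0$ or $1$, and with public arcs of profit $0$, for which the following game has no stable set: the worth of a coalition is the maximum profit of a circulation on its own arcs and the public arcs.
  This game is a permutation game.
\end{theorem}
\begin{proof}
  Replace each vertex $v$ of $G$ by a private arc $(v^-,v^+)$, with profit one if $v$ is negative and zero otherwise.
  Replace each arc $(u,v)$ of $G$ by a public arc $(u^+,v^-)$.
  An optimal circulation can be taken integral, and integral circulations correspond to families of vertex-disjoint cycles of $G$.
  The resulting game is thus $\Gamma_G$, which has no stable set by Lemma \ref{lem:counterexample}.

  For an arc $(u,v)$ of $G$, let $c_{uv}$ be the profit of $v$.
  Put $c_{vv}=0$, and let all other entries be $-120$.
  Then the worth of $S$ is the maximum of $\sum_{v\in S}c_{v\pi(v)}$ over the permutations $\pi$ of $S$, so $\Gamma_G$ is a permutation game.
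\end{proof}

\begin{remark*}
  Conditions \ref{G1}--\ref{G3}, and hence the existence of a stable set, also hold for flow games with unit private capacities and real public capacities of at least one, provided that the maximum flow value is an integer.
  Our argument does not cover a fractional maximum flow value, and we leave that case open.
\end{remark*}

\begin{thebibliography}{99}

\bibitem{BO06}
T.~Bietenhader and Y.~Okamoto.
Core stability of minimum coloring games.
\emph{Math. Oper. Res.}, 31:418--431, 2006.

\bibitem{Corn01}
G.~Cornu\'ejols.
\emph{Combinatorial Optimization: Packing and Covering}.
SIAM, 2001.

\bibitem{DIN99}
X.~Deng, T.~Ibaraki, and H.~Nagamochi.
Algorithmic aspects of the core of combinatorial optimization games.
\emph{Math. Oper. Res.}, 24:751--766, 1999.

\bibitem{FKFH98}
U.~Faigle, W.~Kern, S.~P. Fekete, and W.~Hochst\"attler.
The nucleon of cooperative games and an algorithm for matching games.
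\emph{Math. Program.}, 83:195--211, 1998.

\bibitem{FFLS10}
Q.~Fang, R.~Fleischer, J.~Li, and X.~Sun.
Algorithms for core stability, core largeness, exactness, and extendability of flow games.
\emph{Front. Math. China}, 5:47--63, 2010.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{KZ82a}
E.~Kalai and E.~Zemel.
Totally balanced games and games of flow.
\emph{Math. Oper. Res.}, 7:476--478, 1982.

\bibitem{KZ82b}
E.~Kalai and E.~Zemel.
Generalized network problems yielding totally balanced games.
\emph{Oper. Res.}, 30:998--1008, 1982.

\bibitem{KS86}
K.~Kikuta and L.~S. Shapley.
Core stability in $n$-person games.
Manuscript, 1986.

\bibitem{LXLF24}
P.~Liu, H.~Xiao, T.~Lu, and Q.~Fang.
On the approximate core and nucleon of flow games with public arcs.
arXiv:2401.13535, 2024.

\bibitem{LXF26}
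T.~Lu, H.~Xiao, and Q.~Fang.
Flow games with public arcs: the least core and the nucleolus.
arXiv:2606.23288, 2026.

\bibitem{Luca69}
W.~F. Lucas.
The proof that a game may not have a solution.
\emph{Trans. Amer. Math. Soc.}, 137:219--229, 1969.

\bibitem{NR13}
M.~N\'u\~nez and C.~Rafels.
Von Neumann--Morgenstern solutions in the assignment market.
\emph{J. Econom. Theory}, 148:1282--1291, 2013.

\bibitem{PRB06}
J.~Potters, H.~Reijnierse, and A.~Biswas.
The nucleolus of balanced simple flow networks.
\emph{Games Econom. Behav.}, 54:205--225, 2006.

\bibitem{RMPT96}
H.~Reijnierse, M.~Maschler, J.~Potters, and S.~Tijs.
Simple flow games.
\emph{Games Econom. Behav.}, 16:238--260, 1996.

\bibitem{Schr03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{Shap59}
L.~S. Shapley.
The solutions of a symmetric market game.
In \emph{Contributions to the Theory of Games IV}, pages 145--162. Princeton University Press, 1959.

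\bibitem{Shap71}
L.~S. Shapley.
Cores of convex games.
\emph{Internat. J. Game Theory}, 1:11--26, 1971.

\bibitem{SS69}
L.~S. Shapley and M.~Shubik.
On market games.
\emph{J. Econom. Theory}, 1:9--25, 1969.

\bibitem{SS09}
E.~Shellshear and P.~Sudh\"olter.
On core stability, vital coalitions, and extendability.
\emph{Games Econom. Behav.}, 67:633--644, 2009.

\bibitem{SF07}
X.~Sun and Q.~Fang.
Core stability of flow games.
In \emph{Discrete Geometry, Combinatorics and Graph Theory}, LNCS 4381. Springer, 2007.

\bibitem{TPPR84}
S.~H. Tijs, T.~Parthasarathy, J.~A.~M. Potters, and V.~Rajendra Prasad.
Permutation games: another class of totally balanced games.
\emph{OR Spektrum}, 6:119--123, 1984.

\bibitem{vNM44}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\end{thebibliography}

\end{document}
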